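# A SHORT PROOF OF THE LIMIT THEOREM FOR THE G₈-ESTIMATE OF THE SOLUTION OF A LINEAR SYSTEM WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the Girko–Babanin limit theorem for the $G_8$-estimate of a regularized pseudosolution. The errors in the coefficients are independent, centred, of equal variance, and satisfy a fourth moment condition. The normalized data are bounded, and the regularized matrix is uniformly invertible. The proof deletes the equations $k$ at a time and applies the Cauchy–Schwarz inequality. An example shows that the moment condition needs a normalization when the error variance tends to zero.

**Key words:** random coefficients, regularized pseudosolution, G-condition, deletion of blocks.

## 1. INTRODUCTION

When the matrix of a large system of linear algebraic equations is observed with errors, the Tikhonov solution has a bias that need not vanish as the dimension grows. The $G_8$-estimate corrects it by computing a new regularization parameter from the observations. The correction is justified by Theorem 1 of [Girko, Babanin (1993)]. The argument outlined there has seven lemmas. They compare the errors with Gaussian ones, derive an equation for the expected trace of a perturbed resolvent, differentiate it with respect to the perturbation, and match the roots of a random equation with those of its average.

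The same matrix model was later studied under the name "information plus noise" [Dozier, Silverstein (2007)]. The closest results concern bilinear forms of the resolvent:

1) [Hachem, Loubaton, Najim, Vallet (2013)] treat identically distributed errors with eight moments, by a martingale estimate, an estimate of the mean, and a comparison with a fixed-point system;

2) [Louart (2021)] treats general independent columns, by deleting one column at a time and proving stability of the fixed-point equations;

3) [He, Knowles, Rosenthal (2018)] treat Hermitian matrices with an arbitrary mean and all moments, by cumulant expansions. Lemma 2 below is a rectangular analogue of their self-consistent equation, at a fixed distance from the spectrum.

These works give rates of convergence, which the theorem does not require and which we do not pursue. Our proof uses no martingale or concentration inequality, Gaussian comparison, cumulant expansion or fixed-point equation. We show that the noisy solution and its residual approximately satisfy one linear relation with the true matrix. Transposition gives a second relation, and eliminating the residual gives the theorem.

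The simplification lies in the proof of the first relation. If the equations are deleted one at a time, there are $n$ errors of size $n^{-1/2}$, and one has to prove that they cancel. If they are deleted $k$ at a time, the absolute values of these errors already sum to $O(k^{-1/2})$.

The ingredients are known. The deletion formula belongs to regression diagnostics [Cook, Weisberg (1982)]. Conditioning on the remaining blocks is the device of cross-fitting [Schick (1986), Chernozhukov et al. (2018)]. Replacing a quadratic form by a trace goes back to [Marchenko, Pastur (1967)]. The empirical change of parameter $\omega$ used below is that of Girko and Babanin.

## 2. THE SYSTEM WITH RANDOM COEFFICIENTS AND ITS ESTIMATE

A prime denotes transposition without conjugation. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Convergence in probability as $n\to\infty$ is denoted by plim. The real numbers $\alpha$, $\varepsilon$, $h$ are fixed, and all other data may depend on $n$.

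### 2.1. The setting of the problem

Consider the system $Ax=b$ with a real $n\times m$ matrix $A$. We observe
$$X_t=A+C_2\Xi_tC_1,\quad t=1,\dots,s,\qquad Z_s=s^{-1}\sum_tX_t .$$
Here $C_1$ and $C_2$ are nonrandom invertible real matrices of orders $m$ and $n$. The $\Xi_t$ are independent copies of a real matrix $\Xi=(\xi_{jl})$ whose entries are independent, with mean $0$ and variance $\sigma^2$. For a scale $\beta>0$ and a nonrandom $d\in\mathbb R^m$ put
$$B=\beta^{-1/2}C_2^{-1}AC_1^{-1},\qquad Y=\beta^{-1/2}C_2^{-1}Z_sC_1^{-1},\qquad \tilde b=C_2^{-1}b,\qquad \tilde d=(C_1')^{-1}d,$$
$$\tau=\sigma^2/(\beta s),\qquad \delta_1=n\tau,\qquad \delta_2=m\tau .$$
The regularized pseudosolution with a complex parameter $w$ is
$$x_w=\big[wC_1'C_1+\beta^{-1}(C_2^{-1}A)'C_2^{-1}A\big]^{-1}(C_2^{-1}A)'C_2^{-1}b\,\beta^{-1}.$$
Taking $C_1$ out of the bracket gives
$$d'x_w=\beta^{-1/2}\,\tilde d'(wI+B'B)^{-1}B'\tilde b. \tag{1}$$

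Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $B'B$. Our conditions are
$$\delta_1=O(1),\qquad m=O(n), \tag{2}$$
$$\lambda_1=O(1),\qquad \lambda_m+\alpha\ge h>0,\qquad \beta^{-1/2}\|\tilde b\|\,\|\tilde d\|=O(1), \tag{3}$$
$$n\beta^{-2}s^{-3}\max_{j,l}E\xi_{jl}^4\to0. \tag{4}$$

### 2.2. Remarks on the conditions

Condition (2) follows from the G-condition of Girko and Babanin, which also demands $\limsup m/n<1$. The conditions on the eigenvalues are theirs. The last condition in (3) follows from their bound on $\beta^{-1/2}(\tilde b'\tilde b+\tilde d'\tilde d)$. Their further bound involving the rows of the matrix is not needed.

The expression in (4) equals
$$\delta_1^2\,(ns)^{-1}\max_{j,l}E(\xi_{jl}/\sigma)^4 .$$
Girko and Babanin assume bounded moments of order $4+\delta$. This implies (4) if the bound refers to the standardized errors $\xi_{jl}/\sigma$. It also implies (4) if it refers to the $\xi_{jl}$ themselves and $\sigma$ stays away from zero, or more generally if $\beta^2s^3/n\to\infty$. Their statement displays no such normalization, but one has to be understood: Section 4 shows that without it the conclusion can fail.

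### 2.3. The G₈-estimate

Fix $\varepsilon\ne0$. For real $\theta$ put
$$z=\theta+i\varepsilon,\qquad R=(zI+Y'Y)^{-1},\qquad u=1+\tau\operatorname{tr}R,\qquad \omega=zu^2+(\delta_1-\delta_2)u .$$
Let $\hat\theta$ be any measurable real solution of
$$\operatorname{Re}\omega(\theta)=\alpha, \tag{5}$$
and define
$$G_8=\beta^{-1/2}\operatorname{Re}\tilde d'R(\hat\theta)Y'\tilde b,\qquad \gamma=\gamma(\varepsilon)=\operatorname{Im}\omega(\hat\theta). \tag{6}$$
In the original notation $u=1+\delta_1a(\theta)$ with $a(\theta)=n^{-1}\operatorname{tr}R$, and $\operatorname{Re}\omega$ is the function $f_n$. Written out,
$$\gamma(\varepsilon)=\varepsilon\operatorname{Re}[1+\delta_1a(\hat\theta)]^2+\hat\theta\operatorname{Im}[1+\delta_1a(\hat\theta)]^2+(\delta_1-\delta_2)\delta_1\operatorname{Im}a(\hat\theta).$$

## 3. LIMIT THEOREMS FOR THE G₈-ESTIMATE

**Theorem 1.** *In the model of Section 2.1, let (2)–(4) hold and let $\varepsilon\neq0$. Then (5) has a measurable real solution, and for every choice of such solutions*
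$$\operatorname*{plim}_{n\to\infty}\big[G_8-\operatorname{Re}d'x_{\alpha+i\gamma(\varepsilon)}\big]=0 .$$

The entries of $W=Y-B=\beta^{-1/2}s^{-1}\sum_t\Xi_t$ are independent, with mean $0$ and variance $\tau$. Also
$$\mu:=\max_{j,l} EW_{jl}^4\le3\tau^2+\beta^{-2}s^{-3}\max_{j,l} E\xi_{jl}^4 .$$
Hence, with $N=n+m$,
$$N\tau=O(1),\qquad N\mu\to0,\qquad \|B\|=O(1). \tag{7}$$
These properties are unchanged by transposition.

For $t\ge0$ we have $|z+t|\ge|\varepsilon|$ and $t/|z+t|\le1+|z/\varepsilon|$. By the singular value decomposition, every real matrix $M$ and its resolvent $S=(zI+M'M)^{-1}$ therefore satisfy
$$\|S\|\le|\varepsilon|^{-1},\qquad \|MSM'\|\le1+|z/\varepsilon|,\qquad \|MS\|^2=\|SM'\|^2\le|\varepsilon|^{-1}(1+|z/\varepsilon|). \tag{8}$$
In particular $|u|\le1+\delta_2/|\varepsilon|$. Below, $C$ denotes nonrandom constants independent of $n$ and of the block size $k$.

**Lemma 1.** *Equation (5) has a measurable real solution. For every choice of such solutions, $\hat\theta$ and $\gamma$ are bounded in probability.*

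*Proof.* Since $zR=I-Y'YR$, we have $|z(u-1)|\le\delta_2+\tau\|Y\|_F^2/|\varepsilon|$. So for all real $\theta$,
$$|\omega-z|=|z(u-1)(u+1)+(\delta_1-\delta_2)u|\le K:=C(1+\tau\|Y\|_F^2),$$
where $K$ does not depend on $\theta$. The continuous function $\operatorname{Re}\omega$ thus runs from $-\infty$ to $+\infty$, and (5) has a least root. This root is measurable, since it is at most $t$ exactly when $\sup_{\theta<t,\ \theta\in\mathbb Q}\operatorname{Re}\omega(\theta)\ge\alpha$.

Every root satisfies $|\hat\theta-\alpha|\le K$ and $|\gamma-\varepsilon|\le K$. Finally, $EK\le C(1+m\tau\|B\|^2+nm\tau^2)=O(1)$. ∎

**Lemma 2.** *Assume (7) and fix $\theta$. Let $p,y\in\mathbb C^n$ and $c\in\mathbb C^m$ be nonrandom vectors of bounded norm. Put $x=R(Y'y+c)$ and $\rho=y-Yx$. Then*
$$E\,|p'(Bx+u\rho-y)|\to0 .$$

*Proof.* Note that $Bx+u\rho-y=(u-1)\rho-Wx$. Fix $k$ and divide the rows into at most $N/k+1$ blocks $J$ of size at most $k$. A subscript $J$ selects the rows in $J$. Deleting these rows gives
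$$R^J=(zI+Y'Y-Y_J'Y_J)^{-1},\qquad x^J=R^J(Y'y-Y_J'y_J+c).$$
The pair $(R^J,x^J)$ is independent of $W_J$. By (8), the norms of $R^J$, $x^J$ and $\rho$ are at most $C$.

Subtracting $Y_J'Y_Jx$ from both sides of $(zI+Y'Y)x=Y'y+c$ gives $x=x^J+R^JY_J'\rho_J$. Therefore
$$W_Jx-(u-1)\rho_J=W_Jx^J+\Delta^J\rho_J,\qquad \Delta^J=W_JR^JY_J'-(\tau\operatorname{tr}R)I. \tag{9}$$

We first bound $\Delta^J$. Write $W_j$, $B_j$ for the rows of $W$, $B$. For $j,l\in J$ the $(j,l)$ entry of $\Delta^J$ is
$$W_jR^JB_l'+\big(W_jR^JW_l'-\mathbf 1_{j=l}\,\tau\operatorname{tr}R^J\big)+\mathbf 1_{j=l}\,\tau\operatorname{tr}(R^J-R).$$
Condition on the rows outside $J$.

- The first term has mean square $\tau\|R^JB_l'\|^2\le C\tau$.
- The second has mean square $\tau^2\|R^J\|_F^2$ if $j\ne l$. If $j=l$, then by the symmetry of $R^J$ its mean square is
$$\sum_a|R^J_{aa}|^2\operatorname{Var}(W_{ja}^2)+2\tau^2\sum_{a\ne a'}|R^J_{aa'}|^2 .$$
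Since $\tau^2\le\mu$, both expressions are at most $2\mu\|R^J\|_F^2\le CN\mu$.
- The third has modulus at most $Ck\tau$, because $R^J-R=R^JY_J'Y_JR$ has rank at most $k$ and norm at most $2/|\varepsilon|$.

Thus, for fixed $k$,
$$\eta_n:=\max_JE\|\Delta^J\|^2\le Ck^2(\tau+N\mu+k^2\tau^2)\to0 .$$

By independence, $E|p_J'W_Jx^J|^2=\tau\|p_J\|^2E\|x^J\|^2\le C\tau\|p_J\|^2$. Multiply (9) by $p_J'$, sum over the blocks, and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}
E|p'(Wx-(u-1)\rho)|&\le C\sqrt\tau\sum_J\|p_J\|+E\Big[\|\rho\|\Big(\sum_J\|p_J\|^2\|\Delta^J\|^2\Big)^{1/2}\Big]\\
&\le C\sqrt{\tau(N/k+1)}+C\sqrt{\eta_n}.
\end{aligned}$$
The upper limit as $n\to\infty$ is at most $Ck^{-1/2}$, and $k$ is arbitrary. ∎

For real $t$ put $Q_t=((\alpha+it)I+B'B)^{-1}$. By (3), $\|Q_t\|\le1/h$.

**Lemma 3.** *Under the conditions of Theorem 1, let $y\in\mathbb C^n$ and $c,q\in\mathbb C^m$ be nonrandom vectors of bounded norm. Then*
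$$\operatorname*{plim}_{n\to\infty}\ q'\big[R(\hat\theta)(Y'y+c)-Q_\gamma\big(B'y+u(\hat\theta)c\big)\big]=0 .$$

*Proof.* First fix $\theta$. Take $x$ and $\rho$ as in Lemma 2 and put $r=\rho/z$. From $zx=Y'\rho+c$ and $zr=y-Yx$ we get
$$-c/z-Y'r=-x,\qquad (zI+YY')r=Y(-c/z)+y .$$
So replacing $(Y,y,c)$ by $(Y',-c/z,y)$ replaces $(x,\rho)$ by $(r,-x)$. As $YY'$ and $Y'Y$ have the same nonzero eigenvalues, it replaces $u$ by
$$v=1+\tau\operatorname{tr}(zI+YY')^{-1}=u+(\delta_1-\delta_2)/z .$$
Note that $zuv=\omega$. Apply Lemma 2 to $Y$ and to $Y'$. It shows that the scalar products of
$$e_1=Bx+zur-y,\qquad e_2=B'r-vx+c/z$$
with bounded nonrandom vectors tend to zero in probability. Eliminating $r$ gives the exact identity
$$(\omega I+B'B)x-(B'y+uc)=B'e_1-zu\,e_2 .$$
Since $\omega(\hat\theta)=\alpha+i\gamma$, the quantity in the lemma equals
$$F_1(\hat\theta,\gamma)-(\hat\theta+i\varepsilon)\,u(\hat\theta)\,F_2(\hat\theta,\gamma), \tag{10}$$
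where $F_1(\theta,t)=q'Q_tB'e_1(\theta)$ and $F_2(\theta,t)=q'Q_te_2(\theta)$.

Both functions tend to zero in probability at each fixed $(\theta,t)$. On each square $[-T,T]^2$ they are Lipschitz, with a nonrandom constant independent of $n$. This follows from (8), from $|z|\ge|\varepsilon|$, and from
$$\partial_\theta x=-Rx,\qquad \partial_\theta\rho=YRx,\qquad \partial_\theta u=-\tau\operatorname{tr}R^2,\qquad \partial_tQ_t=-iQ_t^2 .$$
Taking finite nets, we see that the suprema of $|F_1|$ and $|F_2|$ over the square tend to zero in probability. By Lemma 1, $(\hat\theta,\gamma)$ lies in the square with probability arbitrarily close to one, uniformly in $n$, once $T$ is large. Hence (10) tends to zero in probability. ∎

*Proof of Theorem 1.* A solution exists by Lemma 1. We may assume $\tilde b,\tilde d\ne0$. Apply Lemma 3 with $c=0$, $y=\tilde b/\|\tilde b\|$ and $q=\tilde d/\|\tilde d\|$. Multiply by the bounded number $\beta^{-1/2}\|\tilde b\|\|\tilde d\|$, take real parts, and use (1) and (6). ∎

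The proof of the main theorem is now complete. For $\alpha\geq0$, Lemma 3 also gives the passage $\varepsilon\to0$, which is the subject of the second theorem of Girko and Babanin.

**Theorem 2.** *In addition to the conditions of Theorem 1, let $\alpha\ge0$. Suppose that, for a constant $\kappa<1$ and all $n$, the number $L=\alpha+\lambda_m$ satisfies*
$$L\ge2\delta_2,\qquad |\delta_1-\delta_2|\,\delta_2\le\kappa(L-\delta_2)^2 .$$
*Then $P\{|\gamma(\varepsilon)|>5|\varepsilon|/(1-\kappa)\}\to0$.*

*Proof.* All functions are evaluated at $\hat\theta$. The variables $D_j=R_{jj}-u(Q_\gamma)_{jj}$ are bounded by a constant. Apply Lemma 3 with $y=0$ and with $c=q$ the coordinate vector whose index maximizes $E|D_j|$. It gives $\max_jE|D_j|\to0$.

Put $g=\tau\operatorname{tr}Q_\gamma$. Then $u(1-g)-1=\tau\sum_jD_j\to0$ in probability. Multiplying the definition of $\omega$ by $(1-g)^2$ and using Lemma 1, we obtain
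$$\operatorname{plim}\big[(\alpha+i\gamma)(1-g)^2-(\delta_1-\delta_2)(1-g)-z\big]=0 .$$
Write $g=g_1-i\gamma g_2$, where $g_1=\operatorname{Re}g$ and $g_2=\tau\sum_j|\alpha+i\gamma+\lambda_j|^{-2}$. The imaginary part of the last relation is $\operatorname{plim}\gamma H=\varepsilon$, where
$$H=\operatorname{Re}[(1-g)^2]+2\alpha(1-g_1)g_2-(\delta_1-\delta_2)g_2 .$$
Let $\nu=\delta_2/L\le1/2$. Then $|g|\le\nu$ and $0\le g_2\le\delta_2/L^2$. The first term of $H$ equals $1-2g_1+2g_1^2-|g|^2$, which is at least $(1-\nu)^2$. The second is nonnegative. The third has modulus at most $\kappa(1-\nu)^2$. Hence $H\ge(1-\kappa)/4$, and the assertion follows. ∎

**Corollary 1.** *Under the conditions of Theorem 2, for every $\eta>0$,*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}P\{|G_8-d'x_\alpha|>\eta\}=0 .$$

Indeed, $\|Q_\gamma-Q_0\|\le|\gamma|/h^2$. So (1) and (3) give $|d'x_{\alpha+i\gamma}-d'x_\alpha|\le C|\gamma|$ with $C$ independent of $\varepsilon$, and Theorems 1 and 2 apply.

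**Corollary 2.** *If the conditions of Theorem 1 hold with $m=n$, $\alpha=0$ and $\lambda_n\ge2\delta_2$, then the conclusion of Corollary 1 holds with $d'x_\alpha=d'A^{-1}b$.*

Here $\delta_1=\delta_2$, so one may take $\kappa=0$.

## 4. AN EXAMPLE

We show that when $\sigma\to0$, bounded moments of the unnormalized errors cannot replace (4). Let $e$ be the first coordinate vector of $\mathbb R^n$. Take $m=s=1$, identity matrices $C_1$ and $C_2$, and
$$\alpha=0,\qquad\varepsilon=1,\qquad\beta=n^{-2},\qquad A=\beta^{1/2}e,\qquad b=\beta^{1/4}e,\qquad d=\beta^{1/4}.$$
Let each error equal $1$ or $-1$ with probability $n^{-3}/2$ each, and $0$ otherwise. All its absolute moments are at most $1$. We have $\delta_1=1$, $\delta_2=1/n$, $\lambda_1=1$ and $\beta^{-1/2}(\tilde b'\tilde b+\tilde d'\tilde d)=2$. So the G-condition and (3) hold.

With probability at least $1-n^{-2}$ all errors vanish. On this event $u=1+[n(z+1)]^{-1}$, and so $\omega=z+1+O(1/n)$ uniformly in $\theta$. Thus $\operatorname{plim}\hat\theta=-1$ and $\operatorname{plim}\gamma=1$. Consequently
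$$\operatorname{plim}G_8=\operatorname{Re}\frac1i=0,\qquad \operatorname{plim}\operatorname{Re}d'x_{i\gamma}=\operatorname{Re}\frac1{1+i}=\frac12 .$$
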